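# BLIND RECOVERY OF THE DYNAMIC RANGE OF COMPRESSED MUSIC SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recording with little dynamic range may have been played that way, or it may have been flattened by a compressor. We prove that the recording alone can decide between the two, and that compression can be undone without a reference signal or training data. The loudness curve of the source, the law of its stochastic component, the static curve of the compressor and the window of its power detector are all unknown and nonparametric. A linear-time procedure recovers the original loudness, the static curve and the waveform, up to an overall gain. Suppose that there are $n$ samples, that the loudness has $k\ge2$ square-integrable derivatives, and that the detector averages over between $\sqrt n$ and $b$ samples. Then the minimax rate for the original dynamic range is
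$$\min\{1,\ \sqrt{b/n}+b(b/n)^{2k}\}.$$
There is a transition at $b\asymp n^{2k/(2k+1)}$. Below it compression is consistently reversible. Above it, compression with any fixed ratio can escape every test.

**AMS2020:** 62G20 (primary); 62M10, 62C20, 60G35, 94A12 (secondary)

## 1 Introduction

A dynamic compressor turns the volume down when the music gets loud. Coretto and Giordano (2017) set out to detect this operation by statistical means. They model a sound wave as a smooth function plus a mixing process, and they measure its dynamic range (DR) through the median of block variances. Their statistic ranks different masterings of one song. It cannot say whether a single recording was compressed, or by how much, because any smooth profile of output power could also come from an unprocessed performance. Indeed, they start from the view that compression destroys the original dynamics for good.

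The engineering literature has weakened this view, but by using outside information. Gorlow and Reiss (2013) invert a compressor whose parameters are known, and Lachaise and Daudet (2008) transmit side information. Recent blind methods learn from a corpus of audio (Peladeau and Peeters, 2024; Sun, Fourer and Maaref, 2024; Švento et al., 2025). Sun, Fourer and Maaref (2026) describe the problem as ill-posed, and regularize it by matching features of unprocessed reference signals. These methods are assessed by experiment. We know of no identifiability theorem, error bound or impossibility result for blind decompression.

This paper has two aims: (i) to show that the original dynamics can be recovered from the compressed record alone; (ii) to find how accurately this can be done, and when it cannot be done at all. The starting point is that a compressor responds to *measured* power. It therefore shrinks the random fluctuations of the stochastic component by the same factor as it shrinks the musical dynamics. However, it only shrinks fluctuations that are slower than its detector. The faster ones pass untouched and serve as an internal reference.

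We give three contributions. The first is an estimator of the original loudness, the static curve and the waveform (Proposition 1). The second is a matching lower bound for the original DR, with no logarithmic gap (Proposition 3). It rests on the construction of a source whose compressed version is indistinguishable from unprocessed Gaussian noise (Proposition 2). The third is the order of detector memory at which compression passes from reversible to undetectable (Corollary 2).

Several ingredients have precedents. Blind identification of memoryless distortion is treated by Picard and Cappé (2003). Takamatsu, Matsushita and Ikeuchi (2008) read the slope of a camera's response curve from the output noise variance, using a model for the input noise that we do not need. Our variance estimates use differences of block sums (Wu and Zhao, 2007; Chan, 2022) and a two-length bias correction (Politis and Romano, 1995). The lower bound borrows the idea of hiding a variance in a random smooth function (Wang et al., 2008), and that of whitening by prediction (Kailath, 1968).

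Sections 2 and 3 give the background and the model. Section 4 contains the estimator and the bounds, and Section 5 applies them to the DR. Final remarks are in Section 6, and proofs are in the Appendix.

## 2 Background concepts: loudness, compressors and dynamic range

Let $X_t$, $|t|\le n$, be the samples of the source. We write
$$X_t^2=e^{\theta(t/n)}(1+\xi_t),\tag{1}$$
where $\theta$ is the *loudness*, that is, the logarithm of the local power, and $\xi_t$ is the relative fluctuation of the instantaneous power. We measure DR as peak against median:
$$\mathrm{DR}(\theta)=\sup_{[0,1]}\theta-\operatorname{med}\theta .$$
Here $\operatorname{med}\theta$ is the lower median of $\theta(U)$, with $U$ uniform on $[0,1]$. Multiplication by $10/\log10$ gives decibels.

A feed-forward compressor with a root mean square detector (see Giannoulis, Massberg and Reiss, 2012) produces
$$Y_t=\sqrt{g(P_t)}\,X_t,\qquad P_t=\sum_{j=0}^n w_jX_{t-j}^2 .\tag{2}$$
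We observe only the excerpt $Y_1,\dots,Y_n$. The *static curve*
$$\phi(x)=x+\log g(e^x)$$
maps input loudness to output loudness, and $1/\phi'$ is the local *compression ratio*. The usual hard-knee compressor with ratio $R$ and threshold $p_0$ has $g(p)\propto(p\vee p_0)^{-(1-1/R)}$. We write $\psi=\phi\circ\theta$ for the output loudness.

A constant gain can be moved between $X$ and the compressor, so $\theta$ is at best identified up to an additive constant. We therefore measure errors by
$$\operatorname{osc}(f)=\sup_{[0,1]}f-\inf_{[0,1]}f .$$
Quantiles are monotone and commute with shifts, hence
$$|\mathrm{DR}(f)-\mathrm{DR}(\theta)|\le\operatorname{osc}(f-\theta).\tag{3}$$
The same holds for any other difference of two quantiles.

## 3 Statistical properties of compressed sound and modelling

Fix an integer $k\ge2$ and constants $\Lambda\geq 1$ and $\Lambda_1,\Lambda_2,\dots$. For integers $1\le a\le b\le n$, let $\mathcal M(a,b)$ be the set of models (1)–(2) that satisfy the following assumptions.

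**A1.** *$\theta$ is deterministic and lies in the Sobolev ball $\|\theta\|_{(k)}^2:=\sum_{j=0}^k\int_{-1}^1|\theta^{(j)}|^2\le\Lambda^2$.*

**A2.** *For all integers $p,j\ge1$, $\|\xi_t\|_p\le\Lambda_p$, and the strong mixing coefficients of $(\xi_t)$ satisfy $\alpha(j)\le\Lambda_pj^{-p}$. For every interval $I$ of indices, $|\sum_{t\in I}\mathrm E\xi_t|\le\Lambda$. If $|I|\ge\Lambda$, then also $\mathrm{Var}(\sum_{t\in I}\xi_t)\ge|I|/\Lambda$.*

**A3.** *$g:[0,\infty)\to(0,\Lambda]$ is continuous and $g(1)\ge1/\Lambda$. Except at a set of at most $\Lambda$ positive knots, $g$ has $k$ continuous derivatives bounded by $\Lambda$. Moreover $1/\Lambda\le\phi'\le\Lambda$ wherever $\phi'$ exists.*

**A4.** *$w_j\ge0$, $\sum_jw_j=1$, $\sum_{j\in\mathbb Z}|w_{j+1}-w_j|\le\Lambda/a$ and $\sum_{j>b}w_j\le\Lambda/n$, where $w_j=0$ outside $\{0,\dots,n\}$.*

A2 requires neither stationarity, linearity nor Gaussianity, although it asks for more moments and faster mixing than Coretto and Giordano (2017) do. Take, for example, Gaussian ARMA noise $\varepsilon_t$. Then A2 covers their model $s(t/n)+\varepsilon_t$, with $e^\theta=s^2+\mathrm E\varepsilon_t^2$. Since $\mathrm E\xi_t$ may oscillate, it also covers a fixed sum of sinusoids plus such noise under a common envelope, in the spirit of Serra and Smith (1990).

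A3 allows hard and soft knees and several thresholds. It excludes an infinite ratio. A4 says that the detector averages over at least about $a$, and at most about $b$, samples. It holds for a flat window with $a=b$. It also holds for the one-pole window $w_j\propto e^{-j/a}$ with $b=\lceil a\log n\rceil$.

The following heuristic explains the method. On a stretch where $\theta$ is nearly constant, linearizing (2) gives
$$Y_t^2\approx e^{\psi}\Big\{1+\xi_t-(1-\phi'(\theta))\sum_jw_j\xi_{t-j}\Big\}.$$
Sum this over a block. If the block is much shorter than $a$, the last term is negligible. If it is much longer than $b$, the sum of the $\xi_t$ is multiplied by $\phi'(\theta)$. Thus
$$\frac{\text{variance per sample of short block sums}}{\text{variance per sample of long block sums}}\approx(\text{compression ratio})^2 .\tag{4}$$
The window and the law of the noise have cancelled. The compression ratio is the derivative of $\phi^{-1}$ at the observable level $\psi$, so integrating it over output levels gives $\phi^{-1}$.

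## 4 Estimation

Put
$$h=\frac{\sqrt b}{a}+\sqrt{\frac bn},\qquad \rho=h+b\Big(\frac bn\Big)^{2k}.$$
Define the block energies and their $k$th differences by
$$S_{t,m}=\sum_{s=t+1}^{t+m}Y_s^2,\qquad D_{t,m}=\sum_{j=0}^k(-1)^j\binom kjS_{t+jm,m}.$$

---

**Algorithm 1: blockwise decompression**

**input:** $Y_1,\dots,Y_n$ and $a,b,k,\Lambda$
**output:** $\hat\psi$, $\hat\Psi$, $\hat\theta$, $\hat X$

Set $J=\lceil1/h\rceil$, $H=\lfloor n/(4J)\rfloor$ and $t_i=4(i-1)H$. For $i=1,\dots,J$:

1. Read the level $\hat\psi_i=\log(S_{t_i,H}/H)$.
2. For $m=J,b,2b$, let $Q_{i,m}$ be the mean of $D_{t,m}^2$ over $t_i+2H<t\le t_i+3H$.
3. Estimate the ratio by
$$\hat R_i=\Big\{\frac{Q_{i,J}/J}{(Q_{i,2b}-Q_{i,b})/b}\Big\}^{1/2},$$
clipped to $[1/(2\Lambda),2\Lambda]$. Take $\hat R_i=1$ if the denominator is not positive.
4. Let $I_i=[\min_{j\le i}\hat\psi_j,\max_{j\le i}\hat\psi_j]$. Set $\hat R(y)=\hat R_i$ on the set $A_i=I_i\setminus I_{i-1}$ of newly reached levels, with $A_1=\emptyset$.

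Let $\hat\psi(u)=\hat\psi_i$, where $i$ is the largest index with $t_i\le nu$. Return
$$\hat\Psi(y)=\int_{\hat\psi_1}^y\hat R,\qquad\hat\theta=\hat\Psi\circ\hat\psi,\qquad\hat X_t=Y_t\,e^{\{\hat\theta(t/n)-\hat\psi(t/n)\}/2}.$$
If $H<2(k+1)b$ or some $S_{t_i,H}$ vanishes, return zeros.

---

With cumulative sums the cost is $O(n)$.

### 4.1 Recovery

**Proposition 1.** *Assume A1–A4. There is a constant $C$, depending only on $k,\Lambda,(\Lambda_p)$, with the following property. For $1\le T\le1/h$, with probability at least $1-C/T$, each of*
$$\operatorname{osc}(\hat\theta-\theta),\qquad\sup_{[0,1]}|\hat\psi-\psi|,\qquad\sup_{y\in I_J}\big|\hat\Psi(y)-\phi^{-1}(y)+\phi^{-1}(\hat\psi_1)\big|,$$
$$\inf_{c\ge0}\Big\{\frac1n\sum_{t=1}^n(c\hat X_t-X_t)^2\Big\}^{1/2}$$
*is at most $CT^2\rho$.*

For $a\asymp b$, recovery is therefore consistent as soon as $b\to\infty$ and $b=o(n^{2k/(2k+1)})$. For $\sqrt n\le a\le b\le n^{(4k-1)/(4k+1)}$ the rate is $\sqrt{b/n}$. This is the parametric rate for $n/b$ observations, although a whole curve is estimated in supremum norm. Each $\hat R_i$ is much less accurate than this, but the errors average out in the integral.

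The memory of the detector can be selected from the data by the method of Lepski (1990). Set $a=\lceil\sqrt n\rceil$, and let $\mathcal B$ consist of the numbers $a,2a,4a,\dots$ not exceeding $2n^{2k/(2k+1)}$. Write $\hat\theta_b$ and $\rho_b$ to show the dependence on $b$. Let $\hat b$ be the least $b\in\mathcal B$ such that
$$\operatorname{osc}(\hat\theta_b-\hat\theta_{b'})\le2(\log n)^3\rho_{b'}\quad\text{for all }b'\in\mathcal B,\ b'\ge b .$$

**Corollary 1.** *With probability tending to one, $\operatorname{osc}(\hat\theta_{\hat b}-\theta)\le C(\log n)^3\rho_b$. This holds uniformly over $\mathcal M(\lceil\sqrt n\rceil,b)$ and $\sqrt n\le b\le n^{2k/(2k+1)}$.*

### 4.2 Limits of recovery

The signature (4) is a deficit of slow fluctuations. A source can fill this deficit with small fluctuations of its own loudness. The next result shows that it can do so well enough to match the whole law of the output, and not only its second moments.

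Call a source *Gaussian* if $X_t=e^{\theta(t/n)/2}\varepsilon_t$, with $\varepsilon_t$ independent standard normal. Let $\mathbb P_0$ be the law of $Y_1,\dots,Y_n$ for the Gaussian source with $\theta(u)=u$ and no compression, $g\equiv1$.

**Proposition 2.** *Fix $\kappa_0<1$. There are $C$ and $b_0$, depending only on $k$ and $\kappa_0$, such that the following holds for $b_0\le b\le n$ and $0<\kappa\le\kappa_0$. There exist:*

- *a hard-knee compressor with ratio $R=1/(1-\kappa)$, satisfying A3 and A4 with $a=b$ and $\Lambda=C$;*
- *a smooth random function $\eta$, independent of $(\varepsilon_t)$, with*
$$\mathrm E|\eta^{(j)}(u)|^2\le C\frac\kappa b\Big(\frac nb\Big)^{2j},\qquad0\le j\le k,\ |u|\le1,\tag{5}$$

*for which the Gaussian source with loudness $Ru+\eta(u)$ has an output law $\mathbb P_1$ satisfying*
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\kappa^2n/b^2 .$$

The detector window in this construction comes from the ladder height distribution of a killed random walk. With this choice the gain removes, up to second order, exactly the predictable part of $\eta$.

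Now put
$$\rho^\star=\min\Big\{1,\ \sqrt{b/n}+b(b/n)^{2k}\Big\}.$$

**Proposition 3.** *Let $\Lambda$ be large enough in terms of $k$, and let $\Lambda_p\ge\|\varepsilon_1^2-1\|_p$ for all $p$. There is $c>0$ such that, for all large $n$ and all $1\le a\le b\le n$,*
$$\inf_{\hat D}\ \sup_{\mathcal M(a,b)}\mathrm P\big(|\hat D-\mathrm{DR}(\theta)|\ge c\rho^\star\big)\ge\frac13 ,$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

The proof uses only Gaussian sources and hard-knee compressors. For $a\ge\sqrt n$, ignorance of the noise law and of the shape of the static curve therefore costs nothing in the rate.

## 5 Dynamic range statistic

A1 gives $\mathrm{DR}(\theta)\le\Lambda$. We estimate the original DR, and the DR removed by the compressor, by
$$\widehat{\mathrm{DR}}=\min\{\mathrm{DR}(\hat\theta),\Lambda\},\qquad\hat\Delta=\mathrm{DR}(\hat\theta)-\mathrm{DR}(\hat\psi).$$
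For a fixed $\Delta>0$, consider the testing problem within $\mathcal M(a,b)$
$$H_0:\ g\text{ is constant},\qquad H_1:\ \mathrm{DR}(\theta)-\mathrm{DR}(\psi)\ge\Delta .$$

**Corollary 2.** *Let $\sqrt n\le a\le b\le n$, with constants as in Proposition 3, and let $n\to\infty$.*

*(i) The minimax rate in probability for $\mathrm{DR}(\theta)$ over $\mathcal M(a,b)$ is $\rho^\star$, and $\widehat{\mathrm{DR}}$ attains it.*

*(ii) If $b/n^{2k/(2k+1)}\to0$, both worst-case error probabilities of the test that rejects when $\hat\Delta>\Delta/2$ tend to zero.*

*(iii) If $b/n^{2k/(2k+1)}\to\infty$ and $\Lambda$ is large enough in terms of $k$ and $\Delta$, the sum of the two worst-case error probabilities of any test is at least $1-o(1)$.*

For two derivatives, the smoothness used by Coretto and Giordano (2017), the picture is as follows.

| Detector memory | Minimax error for the original DR |
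|---|---|
| $n^{1/2}\le b\le n^{7/9}$ | $\sqrt{b/n}$ |
| $n^{7/9}\le b\le n^{4/5}$ | $b^5/n^4$ |
| $b\gg n^{4/5}$ | constant, and compression can be undetectable |

## 6 Concluding Remarks

A compressor leaves a record of its ratio in the stochastic component of the sound. Under A1–A4 that record suffices to undo the compression, provided that the loudness is smooth on the time scale of the detector. This is an idealization for music with sharp onsets, but Proposition 2 shows that some such restriction is unavoidable. The results are theoretical, and we have not assessed the procedure on recordings.

Two questions remain open. First, we do not claim that the term $\sqrt b/a$ is sharp when $a<\sqrt n$. Second, model (2) has no separate attack and release times.

The identifiability of the ratio does not depend on that simplification. Let $X_t$, $t\in\mathbb Z$, be independent $N(0,e^\theta)$, and let $Y_t=X_t\sqrt{G(X_{t-1},\dots,X_{t-b})}$ with $\log G$ bounded. Suppose that the device is invertible when known, so that its gain is a function of past outputs. Then $v_t=\mathrm E(Y_t^2\mid Y_s,s<t)$ equals $e^\theta G(X_{t-1},\dots,X_{t-b})$. Differentiating the Gaussian density gives
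$$\frac{d}{d\theta}\mathrm E\log v_0=1+\frac12\sum_{j=1}^b\mathrm E\Big[\Big(\frac{Y_{-j}^2}{v_{-j}}-1\Big)\log v_0\Big].$$
The left side is the slope of the mean static curve, and the right side depends only on the law of the output. We have no rates in this generality.

## Appendix

In the proof of Proposition 1, positive constants $C,c$ depend only on $k,\Lambda,(\Lambda_p)$ and the order of any moment involved. We may assume that $h$ is below a small constant, since otherwise the statement is empty for large $C$. We use throughout
$$\frac1b\le\frac1a\le h^2,\qquad\frac bn\le h^2,\qquad J\asymp\frac1h,\qquad J\le b,\qquad H\asymp nh,\qquad\frac bH\le Ch .\tag{6}$$

For a finitely supported sequence or array $f$, let $|f|_2$ and $|f|_\infty$ be its Euclidean and supremum norms. For a sequence, put $V(f)=\sum_{s\in\mathbb Z}|f_{s+1}-f_s|\ge|f|_\infty$ and $f\cdot\xi=\sum_sf_s\xi_s$. Write $\xi^0_s=\xi_s-\mathrm E\xi_s$ and $\tau_s=\sum_{s'}\mathrm{Cov}(\xi_s,\xi_{s'})$.

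We use the inequality of Davydov (1968). If $U$ is a function of $(\xi_s)_{s\le t}$, $U'$ is a function of $(\xi_s)_{s\ge t+j}$, and $1/p+1/q=1/2$ with $p,q\in[2,\infty]$, then
$$|\mathrm{Cov}(U,U')|\le C\alpha(j)^{1/2}\|U\|_p\|U'\|_q .\tag{7}$$

**Lemma 1.** *Assume A2. Then $|\tau_s|\le C$, and the following hold.*

*(i) $|\mathrm E(f\cdot\xi)|\le CV(f)$ and $\|f\cdot\xi^0\|_p\le C|f|_2$.*

*(ii) $|\mathrm E(f\cdot\xi)^2-\sum_sf_s^2\tau_s|\le CV(f)^2$.*

*(iii) $\|\sum_{s,s'}M_{ss'}\xi^0_s\xi^0_{s'}\|_2\le C\sum_s\max_{s'}|M_{ss'}|+C|M|_2$.*

*(iv) Let $U_t$ be a function of the $\xi_s$ with $|s-t|\le2(k+1)b$, and let $\|U_t\|_4\le1$. Let $B_t$ be deterministic, and let $\langle\cdot\rangle$ denote an average over $H$ consecutive $t$. Then $\mathrm{Var}\langle BU\rangle\le Ch\langle B^2\rangle$.*

*Proof.* Consider a joint cumulant of $\xi_{s_1},\dots,\xi_{s_p}$ whose ordered indices have largest gap $j\geq 1$. By (7), every mixed moment factorizes across this gap up to an error $C\alpha(j)^{1/2}$. Cumulants of independent groups vanish, so the cumulant is $O(\alpha(j)^{1/2})$. Hence the cumulants are absolutely summable over $s_2,\dots,s_p$, uniformly in $s_1$. In particular $|\tau_s|\le C$.

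Since $|f_{s_1}\cdots f_{s_p}|\le\sum_l|f_{s_l}|^p$, the $p$th cumulant of $f\cdot\xi^0$ is $O(|f|_2^p)$. This gives the moment bound in (i). The bound on the mean is summation by parts.

For (ii), use (i) and the identity
$$\mathrm{Var}(f\cdot\xi)=\sum_sf_s^2\tau_s-\frac12\sum_{s,s'}(f_s-f_{s'})^2\mathrm{Cov}(\xi_s,\xi_{s'}),$$
together with $\sum_s(f_{s+l}-f_s)^2\le|l|V(f)^2$.

In (iii), the first term bounds the mean. The variance consists of two covariance pairings and a fourth cumulant term, and each is $O(|M|_2^2)$ by summability.

For (iv), (7) gives $\sum_{t'}|\mathrm{Cov}(U_t,U_{t'})|\le Cb$. So the variance is at most $C(b/H)\langle B^2\rangle$. ∎

The next lemma is the rigorous form of (4). Put
$$v=e^\theta,\qquad v_s=v(s/n),\qquad\theta_i=\theta(t_i/n),\qquad\psi_i=\phi(\theta_i).$$
By A1, $v$ is bounded away from zero, its derivatives up to order $k-1$ are bounded, and $\int|v^{(k)}|^2\le C$.

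Call $\phi(\log p)$ a *knot level* if $p$ is a knot. Let $d(y)$ be the minimum of $1$ and the distance from $y$ to the knot levels, and put $d_i=d(\psi_i)$. On the segment $t_i\le nu\le t_i+4H$ the function $v$ varies by $O(h)$. So there is $C_0$ such that, if $d_i\ge C_0h$, the interval of values taken by $v$ on this segment is at distance at least $cd_i$ from the knots.

Finally, define
$$x_i=\Big(\frac{Q_{i,2b}-Q_{i,b}}b,\ \frac{Q_{i,J}}J\Big),\qquad\beta_i=b\Big(\frac bn\Big)^{2k}\Big(1+J\int_{t_i/n}^{(t_i+4H)/n}|v^{(k)}|^2\Big).$$
Note that $h\sum_i\beta_i\le C\rho$.

**Lemma 2.** *Assume A1–A4, $w_j=0$ for $j>b$, and $d_i\ge C_0h$. Put $r_i=\phi'(\theta_i)$. Then*
$$x_i=\sigma_i(r_i^2,1)+z_i+y_i,$$
*where $\sigma_i\in[c,C]$ is deterministic, $z_i$ and $y_i$ are functions of the $\xi_s$ with $t_i+H+b<s\le t_i+4H$, and*
$$\mathrm Ez_i=0,\qquad\mathrm E|z_i|^2\le Ch,\qquad\mathrm E|y_i|\le C(h+\beta_i+h^2/d_i^2),\qquad\|y_i\|_2\le Cb .$$

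*Proof.* Fix $m\in\{J,b,2b\}$, and let $\langle\cdot\rangle$ be the average over $t_i+2H<t\le t_i+3H$. For such $t$ write $D_{t,m}=\sum_sf_sY_s^2$. Here $f_s=(-1)^j\binom kj$ for $t+jm<s\le t+(j+1)m$, $0\le j\le k$, and $f_s=0$ otherwise. Thus $V(f)\le C$ and $|f|_2\le C\sqrt m$. By (6), only the stated $\xi_s$ are involved.

*Step 1: linearization.* Put
$$\bar P_s=\sum_jw_jv_{s-j},\qquad\delta_s=P_s-\bar P_s=\sum_jw_jv_{s-j}\xi_{s-j}.$$
Since $|w|_2^2\le|w|_\infty\le C/a$, Lemma 1(i) gives
$$|\mathrm E\delta_s|\le C/a,\qquad\|\delta_s\|_p\le Ca^{-1/2}.\tag{8}$$
Use Taylor's formula if $|\delta_s|<cd_i$, and the Lipschitz property of $g$ otherwise. This yields
$$g(P_s)=g(\bar P_s)+g'(\bar P_s)\delta_s+O(\delta_s^2+|\delta_s|^3/d_i^2).$$
With $\tilde f_s=f_sv_sg'(\bar P_s)$, which satisfies $V(\tilde f)\le C$, we obtain
$$D_{t,m}=\sum_sf_sv_sg(\bar P_s)+\sum_s\{f_sv_sg(\bar P_s)\xi_s+\tilde f_s\delta_s\}+\sum_s\tilde f_s\delta_s\xi_s+\text{remainder}.\tag{9}$$
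The remainder has $L^2$ norm at most $Cm(a^{-1}+a^{-3/2}d_i^{-2})\le C\sqrt m(h+h^2/d_i^2)$.

Split the third sum in (9) into three parts, writing $\delta_s^0=\delta_s-\mathrm E\delta_s$.

- By (8), $\|\sum_s\tilde f_s(\mathrm E\delta_s)\xi_s\|_2\le Cm/a$.
- By Lemma 1(iii) with $M_{ss'}=\tilde f_sw_{s-s'}v_{s'}$, we have $\|\sum_s\tilde f_s\delta_s^0\xi_s^0\|_2\le C(m/a+\sqrt{m/a})$.
- The sum $\sum_s\tilde f_s\delta_s^0\mathrm E\xi_s$ is a linear form in $O(b)$ variables $\xi^0_{s'}$. Its coefficients $v_{s'}\sum_s\tilde f_sw_{s-s'}\mathrm E\xi_s$ are $O(1/a)$ by Lemma 1(i). Its $L^2$ norm is therefore at most $C\sqrt b/a$.

All three bounds are at most $Ch\sqrt m$.

The second sum in (9) is the linear form in $\xi$ with coefficients $f_sv_sg(\bar P_s)+v_s\sum_jw_j\tilde f_{s+j}$. Put $\nu=e^{\theta_i}$ and $\mu=\nu g(\nu)$, so that $\nu^2g'(\nu)=-(1-r_i)\mu$. Replacing every $v_s$ and $\bar P_s$ by $\nu$ turns the coefficients into $\mu f^*_s$, where
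$$f^*_s=f_s-(1-r_i)\sum_jw_jf_{s+j}.$$
On the indices involved, $v_s$, $g(\bar P_s)$ and $g'(\bar P_s)$ differ from their replacements by sequences whose supremum and variation are $O(h)$. Convolution with $w$ increases neither $|\cdot|_2$ nor $V$. So the change in the coefficients has Euclidean norm $O(h\sqrt m)$ and variation $O(h)$. By Lemma 1(i),
$$m^{-1/2}D_{t,m}=B_t+Z_t+W_t,\tag{10}$$
where
$$B_t=m^{-1/2}\sum_sf_sv_sg(\bar P_s),\qquad Z_t=\mu m^{-1/2}f^*\cdot\xi,\qquad\|W_t\|_2\le C(h+h^2/d_i^2)\le C .$$
Also $\|Z_t\|_p\le C$ and $|\mathrm EZ_t|\le Cm^{-1/2}\le C\sqrt h$.

*Step 2: the smooth part.* Let $\gamma(u)=v(u)\,g(\sum_jw_jv(u-j/n))$. No knot is met for $t_i+2H\le nu\le t_i+4H$. There the chain rule gives
$$|\gamma^{(k)}(u)|\le C\Big(1+|v^{(k)}(u)|+\sum_jw_j|v^{(k)}(u-j/n)|\Big).$$
Now $\sqrt mB_t$ is a sum of $m$ differences of $\gamma$, of order $k$ and step $m/n$. The integral formula for such differences and the Cauchy–Schwarz inequality give
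$$B_t^2\le Cm(m/n)^{2k-1}\int_{t/n}^{(t+(k+1)m)/n}|\gamma^{(k)}|^2 .$$
Each point lies in $O(m)$ of these intervals. Hence $\langle B^2\rangle\le C\beta_i$.

*Step 3: averaging.* Lemma 1(iv) gives $\mathrm{Var}\langle Z^2\rangle\le Ch$. Together with the bound on $\mathrm EZ_t$, it also gives $\mathrm E|\langle BZ\rangle|\le C\sqrt{h\beta_i}$. Squaring (10), we get
$$\mathrm E\big|Q_{i,m}/m-\langle Z^2\rangle\big|\le C(h+\beta_i+h^2/d_i^2).\tag{11}$$
The sequence $f^*$ depends on $t$ only by translation, and it is supported within $O(b)$ of $t$. Shifting the range of $\bar\tau=\langle\tau\rangle$ by $O(b)$ changes this average by $O(b/H)$. Lemma 1(ii) therefore yields
$$\mathrm E\langle Z^2\rangle=\mu^2\bar\tau\,|f^*|_2^2/m+O(h).\tag{12}$$
Lemma 1(i)–(ii), applied to the indicator of the averaging range, and A2 give $\bar\tau\ge1/\Lambda-C/H\ge c$.

*Step 4: the two time scales.* For $|l|\le m$,
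$$\sum_sf_sf_{s+l}=\binom{2k}km-c_k|l|,$$
where $c_k$ depends only on $k$. Put $\pi_j=\mathbf 1\{j=0\}-(1-r_i)w_j$. This sequence is supported on $\{0,\dots,b\}$ and sums to $r_i$. For $m\ge b$ it follows that
$$|f^*|_2^2=\binom{2k}kmr_i^2-c_k\sum_{j,j'}\pi_j\pi_{j'}|j-j'| .$$
The last term does not depend on $m$, so it cancels in $Q_{i,2b}-Q_{i,b}$.

For $m=J$, the sequence $\sum_jw_jf_{s+j}$ has supremum norm $O(J/a)$ and $\ell^1$ norm $O(J)$. Hence
$$|f^*|_2^2/J=\binom{2k}k+O(J/a)=\binom{2k}k+O(h).$$

Take $\sigma_i=\binom{2k}k\mu^2\bar\tau$. Let $z_i$ collect the terms $\langle Z^2\rangle-\mathrm E\langle Z^2\rangle$ for the three values of $m$, and let $y_i$ be the rest. The bound on $\mathrm E|y_i|$ follows from (11) and (12). The bound on $\|y_i\|_2$ follows from $\|D_{t,m}\|_4\le Cm$. ∎

**Proof of Proposition 1.**

*Step 1: the tail of the window.* Truncate $w$ to $\{0,\dots,b\}$ and renormalize it. The result satisfies A4 with a larger constant. Let $Y^\circ$ and $x_i^\circ$ be computed with this window. Since $g$ is Lipschitz, $\|Y_s^2-(Y_s^\circ)^2\|_2\le C/n$. Therefore $y_i'=x_i-x_i^\circ$ satisfies $\mathrm E|y_i'|\le Cb/n\le Ch$. We apply Lemma 2 to $x_i^\circ$.

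*Step 2: the levels.* The bounds (8) hold on every segment. So for $t_i<s\le t_i+H$,
$$(Y_s^\circ)^2=e^{\psi_i}(1+\xi_s)+U_s,\qquad\|U_s\|_4\le Ch,$$
where $U_s$ depends on $\xi_{s-b},\dots,\xi_s$. The average over these $s$ has mean $e^{\psi_i}+O(h)$. By Lemma 1(i) and (iv), its variance is at most $C(1/H+h^3)\le Ch^3$. Summing the $J$ variances and using Step 1,
$$\mathrm E\max_i|S_{t_i,H}/H-e^{\psi_i}|^2\le Ch^2 .$$
Define
$$\Omega_i=\{|\hat\psi_j-\psi_j|\le Th\text{ for all }j\le i\}.$$
As $Th\le1$, we have $\mathrm P(\Omega_J^c)\le C/T^2$. On $\Omega_J$, $\sup|\hat\psi-\psi|\le CTh$, because $\psi$ is Lipschitz.

*Step 3: the weights.* Let $\mathcal F_i=\sigma(\xi_s:s\le t_i+H)$, and let $\omega_i$ be the length of $A_i$ on $\Omega_i$ and zero elsewhere. Then $\omega_i$ is $\mathcal F_i$-measurable. The sets $A_i$ are disjoint, and $A_i$ lies between $\hat\psi_{i-1}$ and $\hat\psi_i$. So there is $C_1\ge\max(C_0,1)$ such that, on $\Omega_i$,
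$$A_i\subset[\psi_i-C_1Th,\ \psi_i+C_1Th].$$
In particular $\omega_i\le CTh$, and these sets lie in a fixed bounded interval.

Call $i$ *regular* if $d_i>2C_1Th$. This is a deterministic condition. On $\Omega_J$, the sets $A_i$ with $i$ not regular have total length at most $CTh$. They contribute at most $CTh$ to $\int|\hat R-(\phi^{-1})'|$.

All sums below are over regular $i$. For such $i$ and $y\in A_i$, on $\Omega_i$,
$$h\le d(y)\le2d_i,\qquad|(\phi^{-1})'(y)-1/r_i|\le CTh .$$
By disjointness we have, surely,
$$\sum_i\omega_i\frac{h^2}{d_i^2}\le4\int_{|y|\le C,\ d(y)\ge h}\frac{h^2}{d(y)^2}\,dy\le Ch .\tag{13}$$

*Step 4: the ratios.* We have $\hat R_i=F(x_i)$ for a bounded function $F$. On a neighbourhood of fixed radius of $\sigma_i(r_i^2,1)$, $F$ has bounded first and second derivatives, and its value at that point is $1/r_i$. Its first-order Taylor remainder at any increment $z+y$ is therefore at most
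$$C\min(|z+y|^2,|z+y|)\le C(|z|^2+|y|).$$
Thus
$$\hat R_i=1/r_i+\zeta_i+e_i,\qquad|e_i|\le C(|z_i|^2+|y_i|+|y_i'|),$$
where $\zeta_i$ is linear in $z_i$, $\mathrm E\zeta_i=0$ and $\mathrm E\zeta_i^2\le Ch$.

The variables that determine $z_i$ and $y_i$ are separated from $\mathcal F_i$ by at least $b$ indices, and $\alpha(b)^{1/2}\le Cb^{-2}$. By (7),
$$\mathrm E(\omega_i|y_i|)\le\mathrm E\omega_i\,\mathrm E|y_i|+CTh^2 .$$
For the terms $|z_i|^2$ and $|y_i'|$ we simply use $\omega_i\le CTh$. Lemma 2 and (13) then give
$$\mathrm E\sum_i\omega_i|e_i|\le CTh\sum_i(h+\beta_i)+Ch\le CT\rho .\tag{14}$$

Next let $\omega_i^\pm=\omega_i\mathbf 1\{\pm(\hat\psi_i-\hat\psi_1)>0\}$. By (7), $\|\mathrm E(\zeta_i\mid\mathcal F_i)\|_1\le Ch$. Since $\zeta_i$ is $\mathcal F_{i+1}$-measurable, the variables $\omega_i^\pm\{\zeta_i-\mathrm E(\zeta_i\mid\mathcal F_i)\}$ are martingale differences. Each has variance at most $CT^2h^3$. Doob's inequality yields
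$$\mathrm E\max_j\Big|\sum_{i\le j}\omega_i^\pm\zeta_i\Big|\le CTh .\tag{15}$$

*Step 5: conclusion.* On either side of $\hat\psi_1$, the sets $A_i$ move outwards as $i$ increases. So on $\Omega_J$ the integral of $\sum_i\zeta_i\mathbf 1_{A_i}$ from $\hat\psi_1$ to any $y\in I_J$ is bounded by one of the two maxima in (15). Step 3, (14), (15) and Markov's inequality show that, with probability at least $1-C/T$, the event $\Omega_J$ holds and
$$\sup_{y\in I_J}|\hat\Psi(y)-\phi^{-1}(y)+\phi^{-1}(\hat\psi_1)|\le CT^2\rho .$$
Taking $y=\hat\psi(u)$ gives $\sup_u|\hat\theta(u)+\phi^{-1}(\hat\psi_1)-\theta(u)|\le CT^2\rho$. This proves the first three bounds.

It remains to treat the waveform. By Lemma 1(i), $n^{-1}\sum_tX_t^2\le C$ with probability at least $1-C/n$. If $T^2\rho>1$, take $c=0$. Otherwise take $c=\exp\{\phi^{-1}(\hat\psi_1)/2\}$. Since $e^{\psi-\theta}=g(v)$,
$$c\hat X_t=X_t\{g(P_t)/g(v_t)\}^{1/2}\{1+O(T^2\rho)\}$$
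uniformly in $t$. By (8) and Step 1, $\|P_t-v_t\|_4\le Ch$. Hence
$$\mathrm E\,X_t^2\big[\{g(P_t)/g(v_t)\}^{1/2}-1\big]^2\le Ch^2 ,$$
and Markov's inequality for the average over $t$ completes the proof. ∎

**Proof of Corollary 1.** Let $b^*\le2b$ be the least element of $\mathcal B$ with $b^*\ge b$. The model lies in $\mathcal M(a,b')$ for all $b'\ge b^*$ in $\mathcal B$. Apply Proposition 1 with $T=(\log n)^{5/4}$ to these $O(\log n)$ values. With probability tending to one, $\operatorname{osc}(\hat\theta_{b'}-\theta)\le(\log n)^3\rho_{b'}$ for all of them. As $\rho_b$ increases with $b$, this implies $\hat b\le b^*$. The triangle inequality then gives
$$\operatorname{osc}(\hat\theta_{\hat b}-\theta)\le3(\log n)^3\rho_{b^*}\le C(\log n)^3\rho_b .\qquad∎$$

For the lower bounds we need a lemma on normal scale mixtures.

**Lemma 3.** *Let $\ell$ be a random variable independent of $\varepsilon\sim N(0,1)$, and put $x=e^\ell-1$. For an absolute constant $C$,*
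$$\mathrm{KL}\big(\mathcal L(e^{\ell/2}\varepsilon)\,\|\,N(0,1)\big)\le C\{(\mathrm Ex)^2+\mathrm Ex^4+\mathrm E\ell^4\}.$$

*Proof.* Let $A=\{|x|\le1/2\}$, and use convexity to split the mixture over $A$ and $A^c$. On $A^c$ the divergence of each component is $(x-\ell)/2\le C(x^4+\ell^4)$.

The mixture conditional on $A$ has $\chi^2$ divergence $\mathrm E(1-x'x'')^{-1/2}-1$, where $x',x''$ are independent copies of $x$ given $A$. We have $(1-y)^{-1/2}\le1+y/2+y^2$ for $|y|\le1/4$. So the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most
$$\tfrac12\{\mathrm E(x\mid A)\}^2+\mathrm E(x^4\mid A)\le1 .$$
If $\mathrm P(A)\ge1/2$, conclude by $|\mathrm Ex\mathbf 1_A|\le|\mathrm Ex|+2\mathrm Ex^2$. Otherwise use $1\le2\mathrm P(A^c)\le32\,\mathrm Ex^4$. ∎

**Proof of Proposition 2.** Constants now depend only on $k$, $\kappa_0$ and the order of any moment involved. A hat on a sequence denotes its Fourier series.

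*Step 1: reduction.* Let $\chi_1,\dots,\chi_b\ge0$ have sum $\kappa$ and satisfy $V(\chi)\le C\kappa/b$, with $\chi_j=0$ for other $j$. Define
$$B=\frac1\kappa\sum_j\chi_je^{Rj/n}\in[1,e^R],\qquad w_j=\frac{\chi_je^{Rj/n}}{\kappa B},\qquad g(p)=\big(Bp\vee\tfrac12\big)^{-\kappa}.$$
This is a hard-knee compressor with ratio $R$, and it satisfies A3 and A4 as required.

Feed it the Gaussian source with loudness $Ru+\eta(u)$. Put
$$\eta_s=\eta(s/n),\qquad\xi_s=\varepsilon_s^2-1,\qquad\tilde P_t=\frac1\kappa\sum_j\chi_je^{\eta_{t-j}}\varepsilon_{t-j}^2 .$$
Then $BP_t=e^{Rt/n}\tilde P_t$. Since $R(1-\kappa)=1$,
$$Y_t=e^{t/(2n)}e^{\ell_t/2}\varepsilon_t,\qquad\ell_t=\eta_t-\kappa\log\big(\tilde P_t\vee\tfrac12e^{-Rt/n}\big).$$
For $1\le t\le n$ the floor in the logarithm lies in $[e^{-R}/2,1/2]$. Consequently
$$\ell_t\le\eta_t+C,\qquad|\ell_t-\eta_t|\le C\kappa|\tilde P_t-1|,\qquad|\ell_t-\eta_t+\kappa(\tilde P_t-1)|\le C\kappa(\tilde P_t-1)^2 .\tag{16}$$

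Let $\mathcal G_t=\sigma(X_s:-n\le s<t)$ and $x_t=e^{\ell_t}-1$. The past outputs are $\mathcal G_t$-measurable, and $\varepsilon_t$ is independent of $(\ell_t,\mathcal G_t)$. Under $\mathbb P_0$ the $Y_t$ are independent $N(0,e^{t/n})$. The chain rule, convexity and Lemma 3 give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\sum_{t=1}^n\Big\{\|\mathrm E(x_t\mid\mathcal G_t)\|_2^2+\mathrm Ex_t^4+\mathrm E\ell_t^4\Big\}.\tag{17}$$

*Step 2: the window.* Fix a smooth probability density $K$ with compact support in $(0,1)$. For $0<\lambda\le\lambda_0<1$ and large $b$, put
$$S=\sum_jK(j/b)\asymp b,\qquad p_j=K(j/b)/S,\qquad q_j=\lambda\sum_sp_sp_{s+j}.$$
The sequence $q$ is nonnegative and symmetric, has mass $\lambda$, and vanishes for $|j|\ge b$. Moreover $V(q)\le C\lambda/b$ and $\hat q=\lambda|\hat p|^2\in[0,\lambda]$.

Start a random walk at zero with defective step law $q$, so that it is killed with probability $1-\lambda$ at each step. Let $\chi_j$ be the probability that it first enters the positive integers at $j$. Let $\chi^*$ be the probability that, at a positive time, it first enters the nonnegative integers at $0$. For a symmetric walk the Wiener–Hopf factorization (Feller, 1971, Section XVIII.3) reads
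$$1-\hat q=(1-\chi^*)\,|1-\hat\chi|^2 .\tag{18}$$

For $j\ge1$ we have $\chi_j=\sum_{s\ge0}N(s)q_{j+s}$, where $N(s)$ is the expected number of visits to $-s$ before the entrance into the positive integers. Since $\sum_sN(s)\le1/(1-\lambda)$, we get $V(\chi)\le C\lambda/b$. Also $\chi^*\le|q|_\infty/(1-\lambda)\le C\lambda/b$.

At frequency zero, (18) gives
$$\Big(1-\sum_{j\ge1}\chi_j\Big)^2=\frac{1-\lambda}{1-\chi^*}.$$
Choose $\lambda_0$ with $1-\sqrt{1-\lambda_0}>\kappa_0$, and take $b_0$ large. The mass of $\chi$ is a power series in $\lambda$, hence continuous. So some $\lambda\le\lambda_0$ makes this mass equal to $\kappa$, and $\lambda\asymp\kappa$. This $\chi$ meets the conditions of Step 1.

*Step 3: the loudness.* Let $(G_s)_{s\in\mathbb Z}$ be a centred stationary Gaussian sequence, independent of $(\varepsilon_t)$, whose autocovariance has Fourier series $2/(1-\hat q)$. Define
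$$\eta(u)=\frac{\sqrt\lambda}S\sum_sK\Big(\frac{nu-s}b\Big)G_s .$$
Since $2/(1-\hat q)\le C$, termwise differentiation gives (5).

The autocovariance $\gamma$ of $(\eta_s)$ has $\hat\gamma=2\hat q/(1-\hat q)$. By (18),
$$(1-\hat\chi)(\hat\gamma+2)=\frac2{(1-\chi^*)(1-\overline{\hat\chi})}.$$
Expanding the right side as a geometric series shows that it has no Fourier coefficients at positive indices. Therefore $\tilde\eta_t=\eta_t-\sum_j\chi_j\eta_{t-j}$ satisfies
$$\mathrm{Cov}(\tilde\eta_t,\eta_{t-j})=2\chi_j\qquad\text{for all }j\ge1.\tag{19}$$

*Step 4: an exact prediction identity.* Let $F$ be a smooth compactly supported function of the variables $\eta_s+\log\varepsilon_s^2$, $-n\le s<t$. Gaussian integration by parts in $\eta$, together with (19), gives
$$\mathrm E(\tilde\eta_tF)=2\sum_j\chi_j\,\mathrm E\,\partial_{t-j}F .$$
The density of $\log\varepsilon_s^2$ is proportional to $\exp\{(y-e^y)/2\}$. Integration by parts in this variable gives $2\,\mathrm E\,\partial_sF=\mathrm E(\xi_sF)$.

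The arguments of $F$, together with the signs of the corresponding $\varepsilon_s$, generate $\mathcal G_t$. The signs are independent of $\eta$ and $(\xi_s)$. Hence
$$\mathrm E\Big\{\eta_t-\sum_j\chi_j(\eta_{t-j}+\xi_{t-j})\ \Big|\ \mathcal G_t\Big\}=0 .\tag{20}$$

*Step 5: the remainders.* We have $\|\eta_s\|_p\le C\sqrt{\kappa/b}$ and $|\chi|_2\le C\kappa/\sqrt b$. Write
$$\kappa(\tilde P_t-1)=\sum_j\chi_j(\eta_{t-j}+\xi_{t-j})+\sum_j\chi_j\big\{(e^{\eta_{t-j}}-1-\eta_{t-j})+(e^{\eta_{t-j}}-1)\xi_{t-j}\big\}.$$
Given $\eta$, the $\xi_s$ are independent and centred. So the first sum has $L^p$ norm at most $C\kappa/\sqrt b$, and the second at most $C\kappa/b$. In particular $\|\tilde P_t-1\|_p\le Cb^{-1/2}$.

From (16) and (20) we obtain
$$\|\ell_t\|_p\le C\sqrt{\kappa/b},\qquad\|\mathrm E(\ell_t\mid\mathcal G_t)\|_2\le C\kappa/b .$$
As $\ell_t\le\eta_t+C$, we also have $\|x_t\|_4\le C\sqrt{\kappa/b}$ and $\|x_t-\ell_t\|_2\le C\kappa/b$. Every summand in (17) is thus at most $C\kappa^2/b^2$. ∎

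**Proof of Proposition 3.** Take $\kappa_0=1/2$, and let $c_0\le1/2$ be a small constant. Under $\mathbb P_0$ the DR is $1/2$. By (3), the loudness $Ru+\eta(u)$ has DR at least $1/2+\kappa/4$ whenever $\sup|\eta|\le\kappa/8$.

It suffices to find $\kappa\asymp\rho^\star$ and a mixture of such models in $\mathcal M(a,b)$ within total variation $1/3$ of $\mathbb P_0$. Indeed, the two errors of the test $\{\hat D>1/2+\kappa/8\}$ then sum to at least $2/3$. So in some model $\hat D$ errs by at least $\kappa/8$ with probability at least $1/3$.

*Case 1: $\sqrt{b/n}\ge b(b/n)^{2k}$.* Use Step 1 of the previous proof, which holds for every $b$, with $\eta=0$, $\kappa=c_0\sqrt{b/n}$ and $\chi_j=\kappa/b$. By (16), the $L^4$ norms of $\ell_t$ and $x_t$ are at most $C\kappa/\sqrt b$. So (17) is at most $C\kappa^2n/b=Cc_0^2$. Pinsker's inequality finishes this case.

*Case 2: $\sqrt{b/n}<b(b/n)^{2k}$.* Here $b>n^{(4k-1)/(4k+1)}\ge n^{7/9}$. Apply Proposition 2 with
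$$\kappa=c_0\min\{1,b(b/n)^{2k}\}\ge c_0n^{-1/9}.$$
The divergence tends to zero. By (5), $\mathrm E\|\eta\|_{(k)}^2\le Cc_0$. From $\sup\eta^2\le\int\eta^2+2\int|\eta\eta'|$ and (5),
$$\mathrm E\sup\eta^2\le C\kappa n/b^2=o(\kappa^2).$$
Condition $\eta$ on the event $\{\|\eta\|_{(k)}\le1,\ \sup|\eta|\le\kappa/8\}$. All the resulting models lie in $\mathcal M(a,b)$, and the output law changes by at most $Cc_0+o(1)$ in total variation. A small $c_0$ completes the proof. ∎

**Proof of Corollary 2.** For $a\ge\sqrt n$ we have $h\le2\sqrt{b/n}$, so $\min(1,\rho)\asymp\rho^\star$.

(i) The error of $\widehat{\mathrm{DR}}$ never exceeds $\Lambda$. Together with (3) and Proposition 1, this gives
$$\mathrm P\big(|\widehat{\mathrm{DR}}-\mathrm{DR}(\theta)|>CT^2\rho^\star\big)\le C/T\qquad\text{for all }T\ge1 .$$
Proposition 3 is the matching lower bound.

(ii) Here $\rho\to0$. Proposition 1 with $T=\rho^{-1/4}$ and (3) show that $\hat\Delta$ is uniformly consistent for $\mathrm{DR}(\theta)-\mathrm{DR}(\psi)$. This difference vanishes under $H_0$.

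(iii) Apply Proposition 2 with a fixed ratio $R>1+2\Delta$. The divergence tends to zero, and (5) gives $\|\eta\|_{(k)}\to0$ in probability. When $\sup|\eta|\le\log2$, the source power stays above the threshold on $[0,1]$, so $\psi=(1-\kappa)\theta+\text{constant}$ there. Hence
$$\mathrm{DR}(\theta)-\mathrm{DR}(\psi)=\kappa\,\mathrm{DR}(\theta)\to(R-1)/2>\Delta$$
in probability. The model therefore belongs to $H_1$ with probability tending to one. Conditioning on this event gives a mixture over $H_1$ whose total variation distance from $\mathbb P_0$ tends to zero, and $\mathbb P_0$ belongs to $H_0$. ∎
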